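# Lower Bounds for Subset Selection without Suppressor Variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the problem of choosing $k$ out of $n$ random variables so as to maximize the $R^2$ of the best linear prediction of a further variable. Das and Kempe proved that Forward Regression is a $(1-1/e)$ approximation when there are no conditional suppressor variables, that is, when $R^2$ is submodular. We show that this guarantee is best possible.

For every $k$, the worst-case ratio of Forward Regression on suppressor-free instances is exactly $1-(1-1/k)^k$. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm improves the constant $1-1/e$ on such instances, or the constant $1-e^{-c}$ when it may select $ck$ variables. We also show that testing for the absence of suppressors is coNP-complete.

All three results rest on a representation theorem: every strictly increasing function of the rank and nullity of the column sets of a rational matrix is, after normalization, a limit of $R^2$ objectives. The resulting covariance matrices have polynomial encoding length, but are very ill-conditioned.

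**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

An experimenter who wishes to predict a quantity $Z$ can often afford to measure only a few of the candidate variables $X_1,\dots,X_n$. When the covariances are known and the prediction is linear, this leads to the *subset selection problem*:

> Given the covariance matrix $C$ of the $X_i$, the vector $\mathbf b$ of their covariances with $Z$, and a number $k$, find a set $S$ of at most $k$ variables maximizing $R^2_{Z,S}$, the fraction of the variance of $Z$ that $S$ explains.

The standard heuristic is *Forward Regression*, which repeatedly adds the variable that increases $R^2$ the most. Its failures are usually blamed on *suppressors*: variables whose selection makes some other variable more useful. Das and Kempe [3, Theorem 8.1] showed that without conditional suppressors, $R^2$ is submodular, so that Forward Regression is a $(1-1/e)$ approximation.

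The constant $1-1/e$ comes from the theory of general submodular functions, and one might expect regression to be easier. An $R^2$ objective has only $O(n^2)$ parameters, and the absence of suppressors imposes exponentially many inequalities on them. It is therefore natural to ask whether a better analysis, or a better algorithm, can exploit this rigidity.

### 1.1 Our Results

We show that neither can, in the second case under a standard complexity assumption. Call an instance *suppressor-free* if it satisfies the hypothesis of [3, Theorem 8.1].

1. For every $k\ge2$, there are suppressor-free instances with $2k$ variables on which the ratio of Forward Regression is arbitrarily close to $1-(1-1/k)^k$. This matches the guarantee of [22] (Section 3.1).

2. Deciding whether an instance is suppressor-free is coNP-complete (Section 4).

3. Assume the randomized Exponential Time Hypothesis (ETH), and fix $c\ge1$ and $\epsilon>0$. No polynomial-time algorithm finds $ck$ variables with $R^2\ge1-e^{-c}+\epsilon$ on all suppressor-free instances in which some $k$ variables have $R^2\ge1-2^{-n}$ (Sections 5 and 6).

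The third is our main result. Since $\ell$ steps of Forward Regression achieve $1-e^{-\ell/k}$ times the optimum [22], the heuristic is optimal at every constant ratio of budgets. The result also shows that, under the same assumption, the absence of suppressors does not allow any polynomial-factor approximation of the prediction error.

Our main tool (Section 3) uses nearly collinear variables to make $R^2_{Z,S}$ an essentially arbitrary increasing function of two numbers: the rank and the nullity of the columns $S$ of a given matrix. We use it to reward linear dependence. Doing so without creating a single suppressor requires a matrix with one hidden low-rank set of columns, and with no other dependence among few columns. Section 6 constructs such matrices from 3SAT.

### 1.2 Related Work

For general monotone submodular functions, the greedy bound and its tight examples are due to Nemhauser, Wolsey and Fisher [22]. The constant $1-1/e$ is optimal in the value oracle model [21], and for coverage functions unless P = NP [8]. Dobzinski and Vondrák [7] turn oracle bounds into computational ones by hiding a satisfying assignment in the function. Our reduction follows the same broad plan, but must output a covariance matrix.

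Das and Kempe [3] state, without proof, that exact optimization remains NP-hard without suppressors. They later extended their guarantee through the submodularity ratio [4]. The tight examples [2] and oracle bounds [12] for that extension concern general set functions. Johnson, Stine and Foster [15] study when $R^2$ is submodular, with a detailed treatment of two variables. Strong hardness results for sparse regression are given by Foster, Karloff and Thaler [9] and, in terms of the condition number, by Lin, Mirrokni and Woodruff [18]. Neither imposes submodularity. We know of no earlier work showing that $1-1/e$ is tight for submodular $R^2$ objectives.

The matrices of Section 6 satisfy the general position condition that Hardt and Moitra [11] use in their algorithm for robust subspace recovery. Their hardness result, based on Small Set Expansion, does not impose that condition. We borrow from it the idea of representing an edge by a random combination of its endpoints. Our graph of partial assignments is in the spirit of Manurangsi [19]. Formulas with few near-solutions were studied by Applebaum [1], and the hashing step follows Valiant and Vazirani [25]. Other borrowed ideas are credited where they are used.

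## 2. PRELIMINARIES

All variables have mean 0, and $\mathrm{Var}[Z]=1$. An *instance* is a rational pair $(C,\mathbf b)$ for which the joint covariance matrix of $Z,X_1,\dots,X_n$ is positive definite. Rescaling an $X_i$ does not affect the objective, so we do not normalize the $X_i$. We have
$$R^2_{Z,S}=\mathbf b_S^TC_S^{-1}\mathbf b_S,\qquad \mathrm{Err}(S):=1-R^2_{Z,S}.$$
We write $S+i$ for $S\cup\{i\}$, and $x_+$ for $\max(x,0)$.

The gain $R^2_{Z,S+i}-R^2_{Z,S}$ is the squared correlation between $Z$ and the residual of $X_i$ with respect to $S$ [3, Lemma 2.4]. A variable $X_j$ is a *suppressor conditioned on $S$* if adding it to $S$ strictly increases this quantity for some $i$. The hypothesis of [3, Theorem 8.1] can thus be written as follows.

**Definition 2.1 (Suppressor-Free).** *An instance is* suppressor-free *if for all $S$ and all distinct $i,j\notin S$,*
$$\mathrm{Err}(S)-\mathrm{Err}(S+i)-\mathrm{Err}(S+j)+\mathrm{Err}(S+i+j)\ge0. \tag{1}$$

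We call the left side of (1) a *second difference*, and use the same term for other set functions.

**Definition 2.2 (Type).** *For a matrix $V$, let $\rho(S)$ be the rank of the submatrix $V_S$ with column set $S$. The* type *of $S$ is the pair $(a,r)=(|S|-\rho(S),\rho(S))$.*

Adding a column to $S$ raises exactly one of $a$ and $r$ by one.

The *randomized ETH* asserts that for some $\gamma>0$, no bounded-error algorithm decides 3SAT in time $2^{\gamma\cdot(\text{number of variables})}$. By the Sparsification Lemma [13], it rules out time $2^{o(\nu)}$ for formulas with $\nu$ clauses.

## 3. FUNCTIONS OF RANK AND NULLITY

In this section, we prove the representation theorem and derive the tight examples for Forward Regression.

**THEOREM 3.1.** *Let $V$ be a rational matrix with $n$ columns. Let $\varphi:\{0,\dots,n\}^2\to\mathbb Q$ be strictly increasing in each argument, with $\varphi(0,0)=0$ and $\varphi(n,n)<1$. Let $\delta>0$ be rational. In time polynomial in the encoding lengths of $V$, $\varphi$ and $\delta$, one can compute an instance with $n$ observation variables such that every set $S$, of type $(a,r)$, satisfies*
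$$|R^2_{Z,S}-\varphi(a,r)|\le\delta .$$

We need two lemmas. The first realizes $\varphi$ on initial segments of two sequences of variables. It uses the familiar fact that suitably nested partial correlations can be chosen freely [14].

**LEMMA 3.2.** *For $\varphi$ and $\delta$ as above, one can compute in polynomial time an instance with variables $U_1,\dots,U_n,W_1,\dots,W_n$ such that, for all $a,r$, the set $P(a,r)=\{U_1,\dots,U_a,W_1,\dots,W_r\}$ has $R^2$ value within $\delta$ of $\varphi(a,r)$.*

**Proof.** Let $\mu$ be the minimum of $1-\varphi(n,n)$ and all one-step increments of $\varphi$. We may assume that $\delta\le\mu/4$. Write $F(a,r)$ for the value of $\mathbf b^TC^{-1}\mathbf b$ on $P(a,r)$.

Make the $U_a$ orthonormal, and likewise the $W_r$. Choose $\mathrm{Cov}[Z,U_a]$ with square within $\delta/n$ of $\varphi(a,0)-\varphi(a-1,0)$, and choose $\mathrm{Cov}[Z,W_r]$ symmetrically. This settles the cases $r=0$ and $a=0$.

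We now fix the entries $x_{ar}=\mathrm{Cov}[U_a,W_r]$ in order of increasing $a+r$. Let $c_{ar}$ be the correlation between the residuals of $U_a$ and $W_r$ with respect to $P(a-1,r-1)$. We maintain that
$$1-c_{ar}^2\ge\mu^2/2\qquad\text{and}\qquad|F(a,r)-\varphi(a,r)|\le\delta .$$
The first condition keeps the covariance matrix of $P(a,r)$ positive definite.

Consider step $(a,r)$. Scale the two residuals to unit variance, and let $\alpha,\beta$ be their covariances with $Z$. These numbers are determined by earlier entries, and
$$\alpha^2=F(a,r-1)-F(a-1,r-1),\qquad \beta^2=F(a-1,r)-F(a-1,r-1).$$
If $c_{ar}=c$, then $F(a,r)-F(a-1,r-1)$ equals
$$\Gamma(c)=\frac{\alpha^2+\beta^2-2c\alpha\beta}{1-c^2}.$$
Our target for this quantity is $T=\varphi(a,r)-F(a-1,r-1)\le1$. Each of $\alpha^2$, $\beta^2$, $T-\alpha^2$ and $T-\beta^2$ is at least $\mu/2$. We can therefore write $|\alpha|=\sqrt T\cos\xi$ and $|\beta|=\sqrt T\cos\omega$, where both angles have sine and cosine at least $\sqrt{\mu/2}$.

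Put $c^*=\mathrm{sgn}(\alpha\beta)\cos(\xi+\omega)$. Then $1-(c^*)^2=\sin^2(\xi+\omega)\ge\mu^2$. The identity
$$\cos^2\xi+\cos^2\omega-2\cos\xi\cos\omega\cos(\xi+\omega)=\sin^2(\xi+\omega)$$
gives $\Gamma(c^*)=T$.

It remains to round. For $|c-c^*|\le\mu^2/4$, we have $1-c^2\ge\mu^2/2$ and $|\Gamma'(c)|=O(\mu^{-4})$. The unscaled residuals have variances $\prod_{r'<r}(1-c_{ar'}^2)$ and $\prod_{a'<a}(1-c_{a'r}^2)$, both at least $(\mu^2/2)^n$. So $c_{ar}$ is an affine function of $x_{ar}$ with slope between $1$ and $(2/\mu^2)^n$. Rounding the ideal value of $x_{ar}$ to $O(n\log(1/\mu)+\log(1/\delta))$ bits therefore maintains both conditions. Rounding errors do not accumulate, because each step uses the exact values of the earlier entries.

Finally, $F(n,n)<1$, so the joint covariance matrix with $\mathrm{Var}[Z]=1$ is positive definite. ■

The second lemma is a version of the rank extractor of Gabizon and Raz [10].

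**LEMMA 3.3.** *Let $\mathcal L\subseteq\mathbb Q^p$ be spanned by integer vectors with entries of absolute value at most $\beta$. Let $G=(t^{ij})_{1\le i,j\le p}$, where $t\ge2+p!(p\beta)^p$. For each $j\le p$, the first $j$ rows of $G$ map $\mathcal L$ onto a space of dimension $\min(j,\dim\mathcal L)$.*

**Proof.** Let $r=\min(j,\dim\mathcal L)$. Let $A$ have $r$ independent spanning vectors as its columns, and let $G'$ consist of the first $r$ rows of $G$. Expand $\det(G'A)$ by the Cauchy-Binet formula. A row basis $i_1<\dots<i_r$ of $A$ contributes a polynomial in $t$ of degree $\sum_l l\,i_l$. The basis chosen greedily from the last row upward is coordinatewise largest, so it alone has the highest degree. Thus $\det(G'A)$ is a non-zero integer polynomial. Its coefficients are at most $p!(p\beta)^p$ in absolute value, so $t$ is not a root. ■

We now let the observation variables nearly coincide, so that their spans approach initial segments of the two sequences. Limits of this kind are classical in polynomial interpolation [5].

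**Proof of Theorem 3.1.** By taking a row basis, clearing denominators and adding zero rows, we may assume that $V$ is an $n\times n$ integer matrix. Choose $G$ as in Lemma 3.3, with $t$ large enough for the column spaces and the kernels of all the $V_S$. By Cramer's rule, polynomially many bits suffice. Let $T$ be the $2n\times n$ matrix obtained by stacking $GV$ on top of $G$.

Fix a set $S$ of type $(a,r)$, and let $J=\{1,\dots,r\}\cup\{n+1,\dots,n+a\}$. The first $r$ rows of $T_S$ span the row space of $V_S$. Rows $n+1,\dots,n+a$ are injective on the kernel of $V_S$, which has dimension $a$. Hence the submatrix $T_{J,S}$ is non-singular. Moreover, every row of $T_S$ outside $J$ is a combination of *earlier* rows in $J$.

Apply Lemma 3.2 with error $\delta/2$, and list its variables as $(Y_1,\dots,Y_{2n})=(W_1,\dots,W_n,U_1,\dots,U_n)$. For a small $\eta>0$, define
$$X_i=\sum_{j=1}^{2n}\eta^jT_{ji}Y_j .$$
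Change basis in the span of $\{X_i\mid i\in S\}$ by the matrix $T_{J,S}^{-1}$, and divide the vector indexed by $l\in J$ by $\eta^l$. This gives the basis
$$Y_l+\sum_{j\notin J,\ j>l}\eta^{j-l}q_{jl}Y_j\qquad(l\in J),$$
where the $q_{jl}$ are ratios of minors of $T$. Uniformly in $S$, they are bounded by $2^{\mathrm{poly}}$, where "poly" is a polynomial in the input length.

The set $\{Y_l\mid l\in J\}$ is exactly $P(a,r)$. So the covariances of the new basis, among themselves and with $Z$, differ from those of $P(a,r)$ by at most $\eta2^{\mathrm{poly}}$. The covariance matrix of the $Y_j$ is positive definite and has polynomial encoding length, so its smallest eigenvalue is at least $2^{-\mathrm{poly}}$. Thus for some $\eta=2^{-\mathrm{poly}}$, the two $R^2$ values differ by at most $\delta/2$, for every $S$.

Taking $S$ to be the full set shows that the $X_i$ are linearly independent. Since $Z$ is not in their span, they form an instance. ■

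### 3.1 Forward Regression

To obtain suppressor-free instances, we let the error be a product of two convex functions. Call a type $(a,r)$ *critical* for $V$ if there are a set $S$ of that type and distinct columns $i,j\notin S$ with $\rho(S+i)=\rho(S+j)=\rho(S+i+j)=r+1$.

**LEMMA 3.4.** *Let $h_1,h_2:\{0,\dots,n\}\to\mathbb Q$ be non-negative, non-increasing and convex, with $h_1(0)=h_2(0)=1$. Suppose that every critical type $(a,r)$ of $V$ satisfies*
$$h_1(a)h_2(r)+h_1(a+1)h_2(r+1)\ge2h_1(a)h_2(r+1). \tag{2}$$
*Then for any rational $\zeta\in(0,1)$, one can compute in polynomial time a suppressor-free instance with $|\mathrm{Err}(S)-h_1(a)h_2(r)|\le2\zeta$ for every set $S$ of type $(a,r)$.*

**Proof.** We first check that the set function $h_1(a)h_2(r)$ has non-negative second differences. Fix $S,i,j$.

- If neither $i$ nor $j$ raises the rank of $S$, this follows from the convexity of $h_1$.
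- If exactly one does, the second difference is $(h_1(a)-h_1(a+1))(h_2(r)-h_2(r+1))\ge0$.
- If both do and $\rho(S+i+j)=r+2$, it follows from the convexity of $h_2$.
- In the remaining case $(a,r)$ is critical, and the claim is (2).

Now apply Theorem 3.1 with $\delta=\zeta2^{-n-3}$ and
$$\varphi(a,r)=1-(1-\zeta)h_1(a)h_2(r)-\zeta2^{-a-r}.$$
The function $\zeta2^{-|S|}$ has second differences at least $\zeta2^{-n}>4\delta$, so (1) holds. The error differs from $h_1(a)h_2(r)$ by at most $\zeta+\delta\le2\zeta$. ■

The lemma lets us realize the classical bad example for the greedy algorithm.

**THEOREM 3.5.** *For every $k\ge2$ and $\epsilon>0$, there is a suppressor-free instance with $2k$ variables in which some $k$ variables have $R^2\ge1-\epsilon$, while Forward Regression obtains $R^2\le1-(1-1/k)^k+\epsilon$. No ties occur between the variables it selects and those it rejects.*

**Proof.** Let $V$ consist of a set $O$ of $k$ zero columns, together with $k$ independent columns. The type of $S$ is then $(|S\cap O|,|S\setminus O|)$, and no type is critical. Apply Lemma 3.4 with $h_1(a)=(1-a/k)_+$ and $h_2(r)=q^r$, where $q$ is a rational number slightly smaller than $1-1/k$.

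At a set of type $(0,r)$ with $r<k$, a variable outside $O$ gains $q^r(1-q)$ and a variable in $O$ gains $q^r/k$, both up to $4\zeta$. For small $\zeta$, the former is strictly larger. So Forward Regression outputs the complement of $O$, whose error is at least $q^k-2\zeta$. The error of $O$ is at most $2\zeta$. ■

## 4. RECOGNIZING SUPPRESSOR-FREE INSTANCES

A user of Forward Regression may wish to verify the hypothesis under which it is guaranteed to do well. In general, this is intractable.

**THEOREM 4.1.** *Deciding whether an instance is suppressor-free is coNP-complete.*

**Proof.** A violation of (1) can be verified in exact arithmetic, so the problem is in coNP.

Khachiyan [16] proved that it is NP-complete to decide whether some $d$ columns of a given rational $d\times n$ matrix $V$ are linearly dependent. We may assume that $n\ge d$ and that no column is zero. Let $F(x)=1-(1-x/(10n))^2$, and define
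$$\varphi(a,r)=\begin{cases}F(a+r+\tfrac12)&\text{if }a\ge1\text{ and }r<d,\\ F(a+r)&\text{otherwise.}\end{cases}$$
This function is strictly increasing in each argument. Apply Theorem 3.1 with $\delta=1/(1000n^2)$.

If all sets of $d$ columns are independent, then every set has $a=0$ or $r=d$. So $\mathrm{Err}(S)$ is within $\delta$ of $1-F(|S|)$. The latter has second differences $1/(50n^2)>4\delta$, and the instance is suppressor-free.

Otherwise, there is a minimal dependent set $S+i+j$ of some size $m$ with $2\le m\le d$. Up to $2\delta$, the gain of $i$ given $S$ is
$$F(m-1)-F(m-2)\le F'(0)=\frac{0.2}{n}.$$
Up to $2\delta$, its gain given $S+j$ is
$$F(m+\tfrac12)-F(m-1)\ge\tfrac32F'(2n)=\frac{0.24}{n}.$$
Thus $X_j$ is a suppressor conditioned on $S$. ■

## 5. HARDNESS OF APPROXIMATION

In this section, we prove our main theorem.

**THEOREM 5.1.** *Assume the randomized ETH, and fix $c\ge1$ and $\epsilon>0$. Consider suppressor-free instances with $n$ variables, given together with a number $k$ such that some $k$ variables have error at most $2^{-n}$. No randomized polynomial-time algorithm finds, with probability at least $1/2$ on each such instance, a set $S$ with $|S|\le ck$ and $R^2_{Z,S}\ge1-e^{-c}+\epsilon$.*

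In the instances of Theorem 3.5, the optimal set is easy to recognize. We hide it using the following kind of matrix.

**Definition 5.2 (Planted Matrix).** *For integers with $1\le D\le k/L$, a matrix is* $(k,D,L)$-planted *if it has a set $O$ of $k$ columns such that, for all $S$,*
$$\rho(S)=\min\{Lk,\ |S|,\ |S\setminus O|+D\}. \tag{3}$$

Thus, a set of at most $Lk$ columns is dependent if and only if it contains more than $D$ columns of $O$. We prove the next theorem in Section 6.

**THEOREM 5.3.** *Assume the randomized ETH, and fix an integer $L\ge3$. No randomized polynomial-time algorithm, given $k$, $D$ and a rational $(k,D,L)$-planted matrix, finds a dependent set of at most $Lk$ columns with probability at least $1/2$.*

**Proof of Theorem 5.1.** Let $L\ge\max(c,3)$ be a large constant, and let $V$ be a $(k,D,L)$-planted matrix with $n$ columns. Put $k'=k-D$ and $q=1-1/k'$, and define
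$$h_1(a)=(1-a/k')_+,\qquad h_2(r)=\frac{(q^r-q^{Lk})_+}{1-q^{Lk}}.$$
These functions do not depend on $O$.

We verify (2). Let $(a,r)$ be critical, as witnessed by $S,i,j$. If $r+1=Lk$, then $h_2(r+1)=0$, and (2) holds.

Otherwise, all four sets involved have rank below $Lk$. By (3), each such set $S'$ has nullity $(|S'\cap O|-D)_+$. This quantity is unchanged by adding $i$ or $j$ to $S$, but increases when both are added. Hence $|S\cap O|=D-1$ and $a=0$. Inequality (2) then reads $h_2(r)\ge(1+1/k')h_2(r+1)$, which follows from $h_2(r+1)\le q\,h_2(r)$.

Lemma 3.4 with $\zeta=2^{-n-1}$ now yields a suppressor-free instance. The set $O$ has nullity $k'$, so $\mathrm{Err}(O)\le2^{-n}$. On the other hand, every independent set $S$ of size at most $ck$ has
$$\mathrm{Err}(S)\ge q^{ck}-q^{Lk}-2^{-n}.$$
We have $k'\ge L-1$, $k/k'\le L/(L-1)$ and $n\ge L$. So the right side tends to $e^{-c}$ as $L\to\infty$, uniformly in $k$, $D$ and $n$. Fix $L$ so that it exceeds $e^{-c}-\epsilon$. Any set $S$ as in the theorem is then a dependent set of at most $Lk$ columns, contradicting Theorem 5.3. ■

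## 6. PLANTED MATRICES

We now prove Theorem 5.3. The reduction takes subexponential time and succeeds with subexponentially small probability, which allows it to guess a small amount of information about the solution.

Let $\Phi$ be a 3SAT formula with $\nu$ clauses, where $\nu$ is large. Call a quantity *moderate* if it is at most $2^{\nu^{0.95+o(1)}}$, and a probability *noticeable* if its reciprocal is moderate. Products of constantly many moderate quantities are moderate.

Let $g$ be the power of two with $\nu^{1/20}\le g<2\nu^{1/20}$, and set
$$\theta=g^{-6},\quad s=g^5,\quad \kappa=g^8,\quad y=g^{10},$$
$$k=\binom\kappa s,\quad m=\lceil k/g^9\rceil,\quad D=m(\kappa-s).$$
Then $D\le2k/g\le k/L$.

We turn $\Phi$ into a constraint system with few near-solutions, then into a graph with an isolated $\kappa$-clique, and finally into a matrix whose columns are the $s$-cliques of the graph.

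### 6.1 Few Near-Solutions

For a system $\Psi$ of constraints, let $\mathrm{sol}(\Psi)$ be its number of solutions. Deleting constraints does not change the set of variables.

**LEMMA 6.1.** *In randomized polynomial time, one can map $\Phi$ to a system $\Psi$ of $M\le\nu^{1+o(1)}$ constraints, each on at most three Boolean variables, with the following properties. If $\Phi$ is unsatisfiable, then so is $\Psi$. If $\Phi$ is satisfiable, then with noticeable probability $\Psi$ is satisfiable and*
$$\sum_{J\subseteq\Psi}4^{-g|J|}\,\mathrm{sol}(\Psi\setminus J)\le12. \tag{4}$$

**Proof.** Dinur's PCP theorem [6] maps $\Phi$ in polynomial time to a 3SAT formula $\psi$ with $M_0\le\nu\log^{O(1)}\nu$ clauses. If $\Phi$ is satisfiable, then so is $\psi$. Otherwise, every assignment violates at least a fixed constant fraction of the clauses of $\psi$.

Guess a set $J_0$ of at most $3M_0/g$ clauses and an integer $t\in[0,3M_0]$. Choose a random Toeplitz matrix $H$ over $\mathbb F_2$ with $t$ rows, and a random $z\in\mathbb F_2^t$. The events $Hx=z$ for different $x$ are pairwise independent [20]. By fast polynomial multiplication [24], $Hx$ has a circuit of fan-in two and size $\nu^{1+o(1)}$.

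Let $\Psi$ consist of the clauses of $\psi\setminus J_0$, one equation for each gate (whose value is a new variable), and $t$ equations setting the outputs to $z$. Since $|J_0|=o(M_0)$, the system $\Psi$ is unsatisfiable whenever $\Phi$ is.

Suppose that $\Phi$ is satisfiable. As $\psi$ has at most $3M_0$ variables, a set $J$ maximizing $2^{-g|J|}\mathrm{sol}(\psi\setminus J)$ has size at most $3M_0/g$. So with noticeable probability, $J_0$ is such a maximizer and $t=\lfloor\log_2\sigma\rfloor$, where $\sigma=\mathrm{sol}(\psi\setminus J_0)$. Assume this. Then $\mathrm{sol}(\Psi)$ has expectation in $[1,2)$. By the second moment method, it is positive with probability at least $1/2$.

Fix $H$ and a set $J\subseteq\Psi$ containing $j$ clauses. By the choice of $J_0$, at most $2^{gj}\sigma$ assignments $x$ satisfy the remaining clauses. Each extends in at most $2^{|J|-j}$ ways to values of the gates and of $z$ that satisfy the remaining equations. Averaging over $z$ gives
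$$\mathrm E[\mathrm{sol}(\Psi\setminus J)]\le2\cdot2^{g|J|}.$$
The left side of (4) thus has expectation at most $2(1+2^{-g})^M\le3$. By Markov's inequality, (4) fails with probability at most $1/4$. Both properties therefore hold with probability at least $1/4$. ■

### 6.2 An Isolated Clique

A *view* consists of a set $Q\subseteq\Psi$ and, for each constraint in $Q$, a satisfying assignment to the variables of that constraint. There are at most 8 choices per constraint. The *weight* of the view is $\theta^{|Q|}(1-\theta)^{M-|Q|}$. Two views are *compatible* if no variable is set to 0 somewhere in one of them and to 1 somewhere in the other.

Let $\ell=\lceil2\theta M\rceil+y$, $N=8^\ell$ and $p=2^{-y}$. Since $s\ell\le\nu^{0.95+o(1)}$, the number $N^s$ is moderate, and so is the number of views with $|Q|\le\ell$. These views have total weight at most $N$.

We build a random graph on $N$ vertices. Independently, each vertex receives any given view with $|Q|\le\ell$ with probability $p/N$ times the weight of the view. With the remaining probability, it stays blank. Two vertices are adjacent if they have compatible views.

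**LEMMA 6.2.** *Suppose that $\Psi$ has a solution $w$ and satisfies (4). With noticeable probability, the graph has a clique $K$ of size $\kappa$ such that:*

*(a) The views of $K$ agree with $w$, and every constraint occurs in one of them.*

*(b) Every vertex outside $K$ has fewer than $\kappa/4$ neighbors in $K$.*

*(c) Every set $B$ of vertices outside $K$ with $\kappa/4\le|B|\le y$ contains a vertex with at most $\frac{31}{32}|B|$ neighbors in $B$.*

**Proof.** Let $K$ be the set of vertices whose views agree with $w$. This is a clique. By Markov's inequality, the views that agree with $w$ and have $|Q|\le\ell$ have total weight $\mu\in[1/2,1]$. Each vertex is in $K$ with probability $p\mu/N$, so
$$\Pr[|K|=\kappa]\ge\tfrac12\left(\frac p{2\kappa}\right)^\kappa=2^{-O(g^{18})},$$
which is noticeable.

Condition on the set $K$, with $|K|=\kappa$. The vertices remain independent. A vertex in $K$ receives a given view with probability at most twice its weight. A vertex outside $K$ does so with probability at most $2p/N$ times its weight. We show that each property fails with probability $o(1)$. When bounding sums of weights from above, we drop the restriction $|Q|\le\ell$, so that the sums factor over the constraints.

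(a) A given constraint occurs in the view of a given vertex of $K$ with probability at least $\theta/2$. So the failure probability is at most $Me^{-\theta\kappa/2}=o(1)$.

(b) Fix $v\notin K$, and $I\subseteq K$ of size $\kappa/4$. Suppose that $v$ is adjacent to all of $I$. Then the view of $v$ agrees with $w$ on every constraint that occurs in a view of $I$. In the total weight of all such choices of views, each constraint therefore contributes a factor of at most $1+7\theta(1-\theta)^{\kappa/4}$. The product of these factors is at most 2. Summing over $v$ and $I$ bounds the failure probability by $N\cdot2^\kappa\cdot(2p/N)\cdot2^\kappa\cdot2=o(1)$.

(c) Fix $x\in[\kappa/4,y]$ and a graph $H$ on $\{1,\dots,x\}$ with all degrees above $\frac{31}{32}x$. Any two vertices of $H$, equal or not, have at least $\frac{15}{16}x$ common neighbors. We bound the total weight of the $x$-tuples of views that are compatible along all edges of $H$, where the weight of a tuple is the product of its weights.

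For a constraint $f$, let $I_f$ be the set of indices whose views contain $f$. Call $f$ *covered* if every two vertices of $H$, equal or not, have a common neighbor in $I_f$. If $f$ is covered, then all views in $I_f$ give it the same assignment. If $f$ and $f'$ are both covered, then some edge joins $I_f$ to $I_{f'}$, so their assignments agree on shared variables. Hence, if $J$ is the set of uncovered constraints, the assignments of the covered ones are restrictions of one solution of $\Psi\setminus J$.

Fix $J$ and this solution. A covered constraint contributes a factor of at most 1 to the total weight. For an uncovered constraint $f$, the set $I_f$ avoids one of at most $x^2$ common neighborhoods. So it contributes at most
$$x^2(1-\theta)^{15x/16}(1+7\theta)^{x/16}\le y^2e^{-\theta x/2}\le y^2e^{-g^2/8}\le4^{-g}.$$
By (4), the total weight is at most 12.

There are at most $N^x$ tuples of vertices and at most $2^{xy/2}$ graphs $H$. The failure probability is thus at most
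$$\sum_{x\ge\kappa/4}12\,(2p)^x\,2^{xy/2}=o(1).\qquad ■$$

Next, we show that a small set of vertices outside $K$ creates few new $s$-cliques. The argument is the container method of Kleitman and Winston [17].

**LEMMA 6.3.** *Assume (b) and (c), and let $A$ be a set of at most $y$ vertices outside $K$. Then at most $m$ of the $s$-cliques in $K\cup A$ intersect $A$.*

**Proof.** We prove the following claim by induction on $i$. If $B\subseteq A$ and $|B|\le\frac\kappa4(\frac{32}{31})^i$, then there are at most $(y+1)^i$ sets, each of size at most $\kappa/4+i$, such that every clique in $B$ lies in one of them.

For $i=0$, take $B$ itself. For $i>0$, use (c) to delete vertices from $B$ one at a time until at most $\kappa/4$ remain, so that each deleted vertex has at most $\frac{31}{32}|B|$ neighbors left when it is deleted. A clique with no deleted vertex lies in the remainder. Any other clique consists of its first deleted vertex $v$ and a clique among the neighbors of $v$ that were left at that time. Apply the induction hypothesis to these neighbors, and add $v$ to each resulting set. This proves the claim.

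The claim applies to $B=A$ with $i=O(\log g)$. Consider an $s$-clique in $K\cup A$ containing some $v\in A$. It lies in the union of one of the above sets with the neighbors of $v$ in $K$. By (b), this union has size at most $3\kappa/4$. So the number of such cliques is at most
$$y(y+1)^i\binom{3\kappa/4}{s}\le2^{O(\log^2g)}(3/4)^s\,k\le m.\qquad ■$$

### 6.3 From Cliques to Columns

We first assign vectors to the vertices. Guessing $s$ linear relations will make those of $K$ slightly dependent.

**LEMMA 6.4.** *Let $K$ be an unknown set of $\kappa$ vertices. In moderate time, one can assign rational vectors $\bar u_v$ to the vertices so that, with noticeable probability, their rank function $\mathrm{rk}$ satisfies:*

*(i) $\mathrm{rk}(A)=\min(|A|,\kappa-s)$ for all $A\subseteq K$.*

*(ii) If $v\notin K$, then $\bar u_v$ is not in the span of the vectors of $K$.*

*(iii) $\mathrm{rk}(A)\ge y/4$ whenever $|A|\ge y$.*

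**Proof.** Let $d=8\ell$, and choose $u_v\in\{0,1\}^d$ independently and uniformly. A subspace of dimension $j$ contains at most $2^j$ points of $\{0,1\}^d$. So, except with probability
$$N2^{\kappa-d}+N^y2^{(y/2-d)y/2}=o(1),$$
no $u_v$ lies in the span of the vectors of $K\setminus\{v\}$, and any $y$ of the vectors have rank at least $y/2$.

Write $K=\{v_1,\dots,v_\kappa\}$, and let $P$ be a prime between $\kappa$ and $2\kappa$. Let $E$ be the $s\times\kappa$ matrix with entries $E_{ji}=i^{j-1}\bmod P$. Its $s\times s$ minors are Vandermonde determinants modulo $P$, and hence non-zero.

Choose $z_1,\dots,z_s\in\{0,\dots,2\kappa^2\}^d$ uniformly at random. With probability $(2\kappa^2+1)^{-ds}$, which is noticeable, we have $z_j=\sum_iE_{ji}u_{v_i}$ for all $j$. Assume this. Let $\bar u_v$ be the projection of $u_v$ onto the orthogonal complement of $z_1,\dots,z_s$.

The linear relations among the projected vectors of $K$ are exactly the row space of $E$. This space has dimension $s$, and each of its non-zero vectors has more than $\kappa-s$ non-zero entries. This proves (i). Property (ii) holds because the $z_j$ lie in the span of the $u_{v_i}$. Property (iii) holds because $y/2-s\ge y/4$. ■

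The matrix has one column for each $s$-clique $\tau$ of the graph. Let $n\le N^s$ be their number. Column $\tau$ is a random vector in the space
$$\mathcal L_\tau=\mathrm{span}\{\bar u_v\mid v\in\tau\}\otimes\mathbb Q^m .$$
Specifically, we combine the natural spanning vectors of $\mathcal L_\tau$ with independent uniform coefficients from $\{1,\dots,8^n\}$.

By Rado's theorem [23], the largest possible rank of a choice of one vector from each $\mathcal L_\tau$, $\tau\in S$, is
$$\min_{T\subseteq S}\Big(|S\setminus T|+m\cdot\mathrm{rk}\big(\textstyle\bigcup T\big)\Big). \tag{5}$$
Here $\bigcup T$ is the set of vertices in the cliques of $T$. By the Schwartz-Zippel lemma, the random columns attain (5) for all $S$ simultaneously with probability at least $1-2^n\cdot n/8^n\ge1/2$.

Finally, we clear denominators, add zero rows if needed, and multiply by the first $Lk$ rows of the matrix from Lemma 3.3. This replaces each rank by its minimum with $Lk$. Call the resulting matrix $V$. It is computed in moderate time.

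**LEMMA 6.5.** *If the conclusions of Lemmas 6.2 and 6.4 hold and all the ranks (5) are attained, then $V$ is $(k,D,L)$-planted, with $O$ the set of $s$-subsets of $K$.*

**Proof.** The choices $T=\emptyset$ and $T=S\cap O$ in (5) show that $\rho(S)$ is at most the right side of (3).

For the reverse inequality, fix $T\subseteq S$. If $|\bigcup T|\ge y$, then (iii) gives
$$m\cdot\mathrm{rk}(\textstyle\bigcup T)\ge my/4\ge gk/4\ge Lk .$$

Otherwise, let $T_0=T\cap O$. By Lemma 6.3, $|T\setminus O|\le m$. If $T\setminus O$ is non-empty, then (ii) gives $\mathrm{rk}(\bigcup T)\ge\mathrm{rk}(\bigcup T_0)+1$. In either case,
$$m\cdot\mathrm{rk}(\textstyle\bigcup T)\ge|T\setminus O|+m\cdot\mathrm{rk}(\bigcup T_0).$$
If $|\bigcup T_0|\ge\kappa-s$, then the last term equals $D$, by (i). If not, then
$$|T_0|\le\binom{\kappa-s}{s}\le ke^{-s^2/\kappa}=ke^{-g^2}\le m,$$
so the last term is at least $|T_0|$.

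Thus $m\cdot\mathrm{rk}(\bigcup T)\ge\min(|T|,\,|T\setminus O|+D)$. Adding $|S\setminus T|$ gives at least $\min(|S|,\,|S\setminus O|+D)$. ■

**Proof of Theorem 5.3.** Suppose that such an algorithm exists. Given $\Phi$, construct $\Psi$, the graph and $V$ as above. Run the algorithm on $V$, stopping it if it exceeds its polynomial time bound.

If it returns a dependent set of at most $Lk$ columns, reduce this to a minimal dependent set, and find all columns in the span of that set. Collect the views of the vertices in the corresponding cliques. Accept if these views describe a solution of $\Psi$, and reject in all other cases.

If $\Phi$ is unsatisfiable, then so is $\Psi$, and we never accept. If $\Phi$ is satisfiable, then with noticeable probability $V$ is planted as in Lemma 6.5 and the algorithm succeeds. By (3), the minimal dependent set then consists of $D+1$ columns of $O$, and the columns in its span are exactly $O$. We thus recover $K$, and accept by Lemma 6.2(a).

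Each trial takes moderate time, and a moderate number of trials raises the acceptance probability to $2/3$. This decides 3SAT in randomized time $2^{\nu^{0.95+o(1)}}$, contradicting the randomized ETH. ■

## 7. CONCLUSIONS AND OPEN PROBLEMS

We have shown that the guarantee of Das and Kempe for suppressor-free instances is tight for Forward Regression and, under the randomized ETH, for all polynomial-time algorithms. Its hypothesis is also coNP-complete to verify.

Our constructions depend on nearly collinear variables, and the only bound we have on their condition numbers is exponential in a polynomial of the input size. They say nothing about well-conditioned suppressor-free instances. It would be interesting to determine how the best ratio depends on the condition number, and whether a polynomially large condition number already forces $1-1/e$.

A second question is whether Theorem 5.1 holds under the assumption P ≠ NP. Our reduction guesses too much information about the solution to run in polynomial time. Since Section 5 is deterministic, NP-hardness of the search problem in Theorem 5.3, for every $L$, would suffice.
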